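# Finite-dimensional mean-field models cannot uniformly approximate a noise-free population of adapting Izhikevich neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field equations for Izhikevich neurons are obtained by replacing the recovery variable of each neuron with a population average. In this letter we prove that, in the worst case over inputs and times, the resulting error cannot be repaired by adding variables. We consider an infinite, noise-free population with infinite threshold and reset. Its background drives have a density, and its recovery variables respond to voltage or to spikes. For any model with finitely many continuous state variables, and any two phase patterns, there are two prescribed inputs that take the model to the same state but take the population close to the two patterns. The worst-case error in the Kuramoto order parameter is therefore at least 1, which is the error of always predicting zero. The inputs consist of a constant bias, possibly large, and an arbitrarily weak but very long ripple. No bias is needed for neurons that already spike regularly. For recurrently coupled networks driven by external currents and conductances, we obtain the weaker conclusion that no such model is exact.

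## I. Introduction

Neural mass models rest on the idea that a few macroscopic variables can stand in for a large population of cells. For quadratic integrate-and-fire (QIF) neurons this idea is exactly right. The Ott-Antonsen ansatz [1] reduces a population with Lorentzian background drives to two equations, valid for every input. They can be written for the Kuramoto order parameter [2] or for the firing rate and mean voltage [3], and they form the basis of next generation neural mass models [4].

Much recent work has tried to carry this success over to the Izhikevich neuron [5], which has a recovery variable. Chen and Campbell [6] used a moment closure, and Guerreiro *et al.* [7] an adiabatic approximation. Byrne [8] derived a phase model and an equation for the order parameter. She observed that the equation is accurate when adaptation acts at the level of the population, but deteriorates when each neuron adapts strongly to its own spikes. Pietras *et al.* [9] obtained exact equations for a modified adaptation law that does not depend on a neuron's spike train, and noted that the standard law had resisted exact reduction. More recently, the two-variable units that are reducible through a Lie group action have been classified [10, 11]. These works leave open whether some larger system of equations could at least approximate an Izhikevich population for all inputs.

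In this letter we show that none can, for an infinite noise-free population in phase form whose drives have a density. We first construct a phase description that remains well posed through the spike. We then show that any non-zero adaptation gives the phase response curve a tail of high harmonics. Through these harmonics, an arbitrarily weak common input can act as if every regularly spiking neuron had an input of its own. We use this to store more information in the population than a given model can hold, and to read it out as a change of synchrony. The result is a worst-case statement, and the inputs are very long.

The mechanism is the phase echo, which Ott *et al.* [12] computed to second order for a pair of pulses. The use of high harmonics to amplify an echo is familiar from beam physics [13]. Control by a common input has been studied for finitely many neurons [14], for distributions of identical oscillators [15], and for continua of driftless systems [16]. The difficulty here is that a continuum of frequencies dephases and never recurs. Our last step, an application of the Borsuk–Ulam theorem, follows the method of DeVore, Howard and Micchelli [17].

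## II. Phase description with single neuron-level adaptation

After affine changes of variables and a rescaling of time, an Izhikevich neuron with background drive $\eta$ and common input $I(t)$ obeys

$$
\dot v=v^2+\eta-u+I(t),\qquad \dot u=a(bv-u). \tag{1}
$$

At each spike $u\to u+d$. We take $a>0$ and $b,d\in\mathbb R$, and write $\beta=ab$. The parameter $d$ is a positive multiple of $u_{jump}$ in [8]. We say that the neuron *adapts* if

$$
\gamma=\beta-id/\pi\neq0 .
$$

As in [6–8], we send the threshold to $+\infty$ and the reset to $-\infty$ symmetrically. For $b\ne0$, the variable $u$ then diverges logarithmically at each spike [18]. To remove the divergence, fix a scale $k\ge1$ and set

$$
v=k\tan\frac\theta2,\qquad u=\frac{dk}{\pi a}+w+c(\theta),\qquad c(\theta)=-\beta\log\cos\frac\theta2-\frac{d\,\theta}{2\pi}
$$

for $|\theta|<\pi$. A reset from $v=V$ to $v=-V$ changes $w$ by $O(1/V)$. We therefore define the limiting model by requiring $w$ to be continuous at spikes.

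The state $(\theta,w)$ lives on the cylinder $\mathbb T\times\mathbb R$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. It satisfies

$$
\begin{gathered}
\dot\theta=2k+\frac{\chi(\theta)}{k}D,\qquad \dot w=-a\,(w+c(\theta))+\frac{g(\theta)}{k}D,\\
D=\eta+I-I_k-w-c(\theta),
\end{gathered}\tag{2}
$$

where $\chi=1+\cos\theta$, $g=\frac{d}{2\pi}\chi-\frac\beta2\sin\theta$ and $I_k=k^2+dk/(\pi a)$. Unless stated otherwise $k=1$, and $\theta$ is the phase used in [8]. Passing from scale 1 to scale $k$ is a homeomorphism of the cylinder that changes $w$ by $O(k)$.

Since $\chi c\to0$ at $\theta=\pi$, we have $\dot\theta\approx 2k$ near a spike and may use $\theta$ as the independent variable there. The equations for $t$ and $w$ then have right-hand sides that are $O(1+|c(\theta)|)$, which is integrable. The same is true of their derivatives in $t$, $w$, $\eta$ and the parameters of a smooth input. Solutions therefore cross the spike uniquely, and the map from one spike to the next is smooth in all these quantities.

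**Lemma 1.** *For a bounded smooth input, solutions exist for all $t\geq 0$. The number of spikes in $[0,T]$ is at most $C(1+|\eta|+|w(0)|)^{1/2}$, where $C$ depends only on $a,b,d,T$ and $\sup|I|$.*

*Proof.* Pass to the scale $k=(1+|\eta|+|w(0)|)^{1/2}$ and put $Y=1+|w|/k^2$. Then $Y(0)\le C$, and (2) gives $|\dot\theta|\le CkY$ and $|\dot w|\le C(k^2Y+|c|)$.

Where $\chi Y$ is below a suitable small constant, we have $\dot\theta\ge k$. Elsewhere $|c|\le C(1+\log Y)$. In both cases

$$
|c|\le |c|\,\dot\theta/k+CY(1+\log Y).
$$

Since $c$ is integrable over a turn, $\int|c|\dot\theta\,dt\le C(1+\int|\dot\theta|\,dt)$. Hence $Y(t)\le C+C\int_0^tY(1+\log Y)$, which bounds $Y$ on $[0,T]$. The bound on $\dot\theta$ then gives the spike count. ∎

## III. Mean-field models

A *population* is a probability law $\mathbb P$ for $(\eta,\theta(0),w(0))$. We assume throughout that $\eta$ has a density, for example a Lorentzian. The law is otherwise arbitrary. The Kuramoto order parameter is $Z(t)=\mathbb E\,e^{i\theta(t)}$.

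Neural mass equations are derived for a prescribed input, and the synaptic loop is closed afterwards. We formalise the first step. An *$n$-variable model* assigns to each smooth input a trajectory $\mathbf X(t)\in\mathbb R^n$ with two properties.

1. The state $\mathbf X(t)$ depends continuously on $I|_{[0,t]}$ in the uniform norm.
2. For $t_1<t_2$, the state $\mathbf X(t_2)$ is determined by $t_1$, $t_2$, $\mathbf X(t_1)$ and $I|_{[t_1,t_2]}$.

Its predictions are arbitrary functions of $t$, $\mathbf X(t)$ and $I(t)$, and the model may be tailored to $\mathbb P$. The definition includes every locally Lipschitz system $\dot{\mathbf X}=F(t,\mathbf X,I)$ whose solutions exist for all time.

For a constant input $I_0$, consider a neuron that spikes with a given value of $w$. Let $\mathcal T(w)$ be the time to its next spike, and let $\Pi(w)$ be the value of $w$ at that spike. An interval $K$ of drives is *regular* for $I_0$ if $\Pi$ has a fixed point $w^*(\eta)$, continuous on $K$, such that

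$$
|\Pi'(w^*)|<1,\qquad \mathcal T'(w^*)\ne0,\qquad \omega'(\eta)>0,
$$

where $\omega=2\pi/\mathcal T(w^*)$. Thus the spiking cycle is stable, the interspike interval is sensitive to the recovery variable, and the frequency increases with the drive. The *basin* $\mathcal B$ consists of the triples $(\eta,\theta,w)$ with $\eta\in K$ that are attracted to this cycle.

**Theorem.** *Suppose that the neurons adapt and that $\eta$ has a density. Fix a model with any finite number of variables, two Borel functions $\theta^\pm:\mathbb R\to\mathbb T$, and $\varepsilon,\delta>0$.*

*(a) Let $K$ be regular for $I_0$. There are a time $T$ and smooth inputs $I^\pm$, with $|I^\pm-I_0|\le\delta$ and $I^\pm=I_0$ near $T$, that take the model to the same state at time $T$. Under $I^\pm$, apart from a set of probability less than $\varepsilon$, every neuron that starts in $\mathcal B$ ends within $\varepsilon$ of its cycle and satisfies*

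$$
|\theta(T)-\theta^\pm(\eta)|\le\varepsilon. \tag{3}
$$

*(b) There is a bias $I_0$, depending only on $a,b,d,\mathbb P$ and $\varepsilon$, for which such inputs exist and (3) holds with probability greater than $1-\varepsilon$ in the whole population.*

The proof occupies the next three sections.

## IV. Phase response of the Izhikevich neuron

Suppose that $|\Pi'(w^*)|<1$. The basin is open in $K\times\mathbb T\times\mathbb R$, and convergence to the cycle is uniform on its compact subsets. It carries a continuous asymptotic phase $\phi$ with $\dot\phi=\omega$. On the spike line near $w^*$, we normalise it by

$$
\phi=-\omega\sum_{j\ge0}\left[\mathcal T(\Pi^jw)-\mathcal T(w^*)\right]. \tag{4}
$$

This series is smooth in $(\eta,w)$. We write $\Gamma_\eta(\phi)$ for the point of the cycle with phase $\phi$.

On the cycle, let $Q=\partial_v\phi$ be the phase response curve and let $S=\partial_u\phi=\partial_w\phi$. The function $S$ is continuous through the spike. The identity $\dot\phi=\omega$ and its derivative in $u$ give the usual adjoint relations [19], which here read

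$$
kQ=\chi\,\frac{\omega-S\dot w}{\dot\theta}+gS,\qquad \dot S=Q+aS. \tag{5}
$$

In particular $Q$ is continuous and $\max|S|\le\max|Q|/a$.

An additional input $p(t)$ adds $p\,\partial_v\phi$ to $\dot\phi$. Taking $p$ constant shows that $\omega'(\eta)$ is the mean of $Q$ over the cycle. We write $Q=\sum_m Q_m(\eta)e^{im\phi}$.

**Lemma 2.** *(i) Fix a compact interval $K$ and a compact set of initial states. For all large $k$, the interval $K$ is regular for $I_0=I_k$, and these states lie in the basin for every $\eta\in K$.*

*(ii) If $b=0<d$, then $(0,\infty)$ is regular for $I_0=0$, and the cycles attract every initial state.*

*Proof.* (i) At scale $k$ the initial states satisfy $|w|\le C_0k$. In the region $|w|\le3C_0k$, equation (2) gives $\dot\theta=2k+O(1)$ and $\dot w=O(k+|c|)$. So $w$ changes by $O(1)$ in one turn. Moreover

$$
\partial_w\frac{\dot w}{\dot\theta}=\frac{-a-g/k}{\dot\theta}+\frac{\chi\dot w}{k\dot\theta^2}=-\frac a{2k}+O(k^{-2}).
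$$

Thus $0<\Pi'\le e^{-a/k}$ on $|w|\le2C_0k$, while $\Pi(0)=O(1/k)$. It follows that $\Pi$ is a contraction of this interval, with fixed point $w^*=O(1)$.

We have $\mathcal T=\int d\theta/\dot\theta$ and $\partial_w(1/\dot\theta)=\chi/(k\dot\theta^2)$, so $\mathcal T'>0$. On the cycle, $\omega/\dot\theta=1+O(k^{-2})$ and $\chi\dot w=O(1)$. Equation (5) and the bound on $S$ give $Q=\chi/k+O(k^{-2})$. Hence $\omega'=1/k+O(k^{-2})>0$.

(ii) Between spikes $u$ decays to zero, so a neuron with $\eta>0$ spikes forever. Parametrise the spike line by the value of $u$ just after the spike. Then $v=-\dot\psi/\psi$, where $\ddot\psi+(\eta-ue^{-at})\psi=0$ and $\psi(0)=0$. The first positive zero $\mathcal T$ of $\psi$ satisfies

$$
\partial_u\mathcal T=\frac{\int_0^{\mathcal T}e^{-at}\psi^2dt}{\dot\psi(\mathcal T)^2}>0,\qquad \partial_\eta\mathcal T=-\frac{\int_0^{\mathcal T}\psi^2dt}{\dot\psi(\mathcal T)^2}<0.
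$$

The map $\Pi(u)=ue^{-a\mathcal T(u)}+d$ is increasing, because orbits cannot cross. So $0\le\Pi'\le e^{-a\mathcal T(0)}$ for $u\ge0$, and $\Pi$ is a contraction of $[0,\infty)$. Every orbit enters this half-line, since $\Pi(u)\ge u+d$ for $u<0$.

Finally, the period $\mathcal T^*$ solves $\mathcal T^*=\mathcal T\big(d/(1-e^{-a\mathcal T^*}),\eta\big)$. Differentiating shows that $d\mathcal T^*/d\eta<0$. ∎

For a QIF neuron, $Q$ is proportional to $1-\cos\phi$. Any amount of adaptation changes this qualitatively.

**Lemma 3.** *Suppose that the neurons adapt. On a compact regular interval there is a continuous, nowhere vanishing function $A(\eta)$ such that $m^3Q_m(\eta)\to A(\eta)$ uniformly as $m\to+\infty$.*

*Proof.* The function $Q$ is smooth away from the spike, which we place at $t=0$. With $z=-1/v$,

$$
\dot z=1+(\eta-u)z^2,\qquad \dot u=-\frac\beta z-au,\qquad Q=\frac{\omega z^2+S(\beta z+auz^2)}{1+(\eta-u)z^2}.
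$$

Write $f=O_*(t^j)$ if each $(t\partial_t)^if$ is bounded near $t=0$ by $|t|^j$ times a power of $|\log|t||$, uniformly in $\eta$.

We know that $z/t\to1$, that $u=O(\log|t|)$ and that $S$ is bounded. By the equations above and (5), applying $t\partial_t$ to any of $z/t$, $u$, $S$ gives a rational function of these three quantities and $t$. Its denominator is close to 1. By induction, all three are $O_*(1)$.

Let $S_0$ be the value of $S$ at the spike, and put $c_0(t)=-\beta\log|t|+\frac d2\operatorname{sgn}t$. Integrating the equations gives

$$
z=t+O_*(t^3),\qquad u=u_0+c_0(t)+O_*(t),\qquad S=S_0(1+at)+O_*(t^2).
$$

The constant $u_0$ is the same on both sides of the spike, because $w$ is continuous. Therefore

$$
Q=\beta S_0t+(\omega+a\beta S_0+aS_0u_0)\,t^2+aS_0\,t^2c_0(t)+O_*(t^3).
$$

Now $(t^2c_0)''=2c_0-3\beta$, and $c_0(t)-c(\pi+\omega t)$ is smooth near $t=0$. It follows that

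$$
\omega^2\,\partial_\phi^2Q-2aS_0\,c(\pi+\phi)
$$

is absolutely continuous on $\mathbb T$. Its derivative depends continuously on $\eta$ in $L^1$, so its Fourier coefficients are $o(1/m)$ uniformly in $\eta$.

The $m$th Fourier coefficient of $c(\pi+\phi)$ is $\gamma/(2m)$ for $m\geq1$. This proves the limit, with $A=-aS_0\gamma/\omega^2$. By (4), $S_0=-\omega\mathcal T'/(1-\Pi')\ne0$. ∎

A *pulse* is a smooth, real, compactly supported function $p(t)$ with zero integral, added to $I_0$. Suppose that a neuron is on its cycle with phase $y+\omega t$ before a small pulse. Write its asymptotic phase afterwards as $P_p(y)+\omega t$.

The map $P_p$ is built from finitely many spike-to-spike maps and (4). It is therefore smooth in $(\eta,y,p)$ for small $p$ in any finite-dimensional space of pulses. For small amplitude $h$, it is a circle diffeomorphism with expansion

$$
P_{hp}(y)=y+hf_p(y)+h^2q_p(y)+O(h^3),\qquad f_p(y)=\sum_mQ_m\,\hat p(m\omega)\,e^{imy}. \tag{6}
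$$

Here $\hat p(\nu)=\int p(t)e^{i\nu t}dt$, and $q_p$ is quadratic in $p$. If the pulse is played a time $L$ earlier, it acts as $y\mapsto P_{hp}(y-\omega L)+\omega L$.

Let $\rho_p(\eta)$ be the mean of $q_p$ over $y$. This is a quadratic form in $p$ that is invariant under time translation. For a trigonometric polynomial $H(\nu)=\sum_j H_je^{ij\sigma\nu}$ with real coefficients, write $Hp=\sum_jH_j\,p(\cdot-j\sigma)$. This pulse has Fourier transform $H\hat p$. By translation invariance, $\rho_{Hp}$ is linear in the autocorrelations $\sum_jH_jH_{j+i}$, which are the coefficients of $|H|^2$. Consequently, for a constant $B$,

$$
|H|^2+|H^\sharp|^2\equiv B^2\quad\Longrightarrow\quad \rho_{Hp}+\rho_{H^\sharp p}=B^2\rho_p. \tag{7}
$$

Such complementary pairs are also used in magnetic resonance pulse design [20].

## V. Echoes from a common input

In this section the neurons adapt and $K$ is a compact regular interval. We first treat the phase advances between pulses as random. We then show that a deterministic input reproduces this randomness across the population.

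A *train* is a finite list of pulses $p_i$ with positive integer lags $n_1>n_2>\cdots$. Given an angle $\xi$, it acts by applying the maps

$$
y\mapsto P_{hp_i}(y-n_i\xi)+n_i\xi
$$

in order. Put $F_i=f_{p_i}(y-n_i\xi)$, and let $\langle\cdot\rangle$ denote the average over uniform $\xi$. Since the pulses have zero integral, $\langle F_i\rangle=0$.

By (6), up to errors $O(h^3)$, the increment of $y$ has mean $h^2(\rho+\mathcal D)$ and mean square $h^2\mathcal V$, where

$$
\rho=\sum_i\rho_{p_i},\qquad \mathcal D=\sum_{i<j}\langle F_i\,\partial_yF_j\rangle,\qquad \mathcal V=\Big\langle\Big(\sum_iF_i\Big)^2\Big\rangle .
$$

We call these the *rotation*, *drift* and *variance*. A *round* is a finite succession of trains with independent uniform angles. Its rotation, drift and variance are the sums of those of its trains.

**Lemma 4.** *Given $\bar U,\iota>0$, there is a continuous real function $\rho$ on $K$ with the following property. Let $U(\alpha,\eta)$ be continuous and complex valued, with $|U|\le\bar U$ and with $\alpha$ in a compact metric space. Then there are rounds indexed by $\alpha$ whose rotation is exactly $\rho$ and which satisfy*

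$$
\mathcal V\le\iota,\qquad \left|\mathcal D-\operatorname{Re}\big(U(\alpha,\eta)e^{iy}\big)\right|\le\iota
$$

*for all $\eta\in K$ and $y\in\mathbb T$. Their lags do not depend on $\alpha$, and their pulses depend continuously on $\alpha$ within a fixed finite-dimensional space.*

It is essential that $\rho$, which may be very large, is fixed before $U$ is chosen.

*Proof. Step 1: separating frequencies.* Let $\omega(K)=[\omega_-,\omega_+]$ and define $G(\omega(\eta))=U/(2i|A|^2)$. Extend $G$ linearly to zero at $\omega_-/2$ and $2\omega_+$, and by zero beyond. Fix $B>\bar U/(2\min|A|^2)$ and an integer $R\ge2\omega_+/\omega_-$.

With $\mu$ the arithmetic Möbius function, set

$$
G_r(\nu)=\mu(r)\,r^{-5}G(r\nu),\qquad 1\le r\le R.
$$

For $\omega\ge\omega_-$ we have $G(m\omega)=0$ when $m>R$. Therefore

$$
\sum_{r\le R}\sum_{j\ge1}j^{-5}G_r(j\omega)e^{ijry}=\sum_{m\ge1}m^{-5}G(m\omega)e^{imy}\sum_{r\mid m}\mu(r)=G(\omega)e^{iy}. \tag{8}
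$$

This identity will cancel the cross-talk between neurons whose frequencies are integer multiples of each other.

*Step 2: ideal trains.* Choose a smooth even function $0\le\zeta\le1$. We require that it equals 1 for $|\nu|\in[\omega_-,4\omega_+]$ and vanishes for $|\nu|\notin[\omega_-/2,5\omega_+]$. Take an integer $J$ and a prime $M>(J+1)R$, and define $p$ by

$$
\hat p(\nu)=M^{5/2}\zeta(\nu/M).
$$

Since $\mathcal D$ and $\mathcal V$ depend only on the functions $f_{p_i}$, we may temporarily allow this $p$, and general bounded multipliers $H$, in the formula for $f_{Hp}$.

For each $r\le R$ we form one train.

- Its *leader* is $J^{-1/4}p$, with lag $n_0$.
- For each $l\in\{M+r,M+2r,\dots,M+Jr\}$ it has a *follower* $J^{-3/4}H_{r,l}\,p$, with lag $n_0l/(l+r)$.

Here $n_0$ is a common multiple of the numbers $l+r$. The multipliers are $H_{r,l}(\nu)=G_r(\nu/(l+r))$ for $\nu\ge0$, with $H_{r,l}(-\nu)=\overline{H_{r,l}(\nu)}$.

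Below, $C$ is independent of $J$, $M$ and $U$. Suppose that $|H|\le\max(1,B)$. By Lemma 3, $f_{Hp}$ contains only harmonics with $M/C\le|m|\le CM$, and their coefficients are at most $CM^{-1/2}$. Its mean square is thus at most $C$.

Harmonic $m$ of a pulse with lag $n$, multiplied by harmonic $-m'$ of a pulse with lag $n'$, has zero average unless $mn=m'n'$. For two different followers, the ratio of the lags differs from 1 by a non-zero amount of size at most $JR^2/M^2$. On the other hand, $m/m'$ either equals 1 or differs from it by at least $1/(CM)$. For large $M$, different followers are therefore uncorrelated and produce no drift together. The variance of the train is at most

$$
C\,(J^{-1/2}+J\cdot J^{-3/2})=2CJ^{-1/2}.
$$

Since $M$ is prime, $l$ and $l+r$ are coprime. The resonances between a follower and the leader therefore pair harmonic $j(l+r)$ of the follower with harmonic $-jl$ of the leader. Whenever $G_r(j\omega)\ne0$ with $j\geq1$, we have $j\le R$, and both factors of $\zeta$ equal 1. The drift of the train is

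$$
\frac1J\sum_l2\operatorname{Re}\sum_{j=1}^R i\,j(l+r)\,M^5\,Q_{j(l+r)}\overline{Q_{jl}}\;G_r(j\omega)\,e^{ijry}.
$$

As $M\to\infty$ with $J$ fixed, Lemma 3 gives

$$
j(l+r)M^5Q_{j(l+r)}\overline{Q_{jl}}\to|A|^2j^{-5}.
$$

By (8), the total drift of the $R$ trains tends to $\operatorname{Re}(Ue^{iy})$. The convergence is uniform over all $U$ with $|U|\le\bar U$.

*Step 3: companions.* For every follower we add a train consisting of the single pulse $J^{-3/4}H^\sharp_{r,l}\,p$. The multiplier $H^\sharp_{r,l}$ will be chosen later, with modulus at most $B$. These trains have no drift, and their total variance is at most $CRJ^{-1/2}$.

Fix $J$, and then $M$, so that the total variance and the error in the drift are below $\iota/3$.

*Step 4: actual pulses.* By Lemma 3, $|f_p|+|\partial_yf_p|\le C\sup|\hat p|$ for every $p$. So $\mathcal D$ and $\mathcal V$ are continuous under uniform convergence of the Fourier transforms.

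The function $p$ is a Schwartz function with zero integral. Replace it by a pulse $p_0$ that is close to it in $L^1$. We can ensure that $\mathcal D$ and $\mathcal V$ change by less than $\iota/3$ for all choices of multipliers bounded by $B$. Define

$$
\rho=RJ^{-1/2}(1+B^2)\,\rho_{p_0}.
$$

None of these choices depends on $U$.

Now let $U$ be given, and put $\sigma=\pi/(5M\omega_+)$. Extend each $H_{r,l}$ periodically from $[-\pi/\sigma,\pi/\sigma]$. The extension is continuous and leaves $H_{r,l}\hat p$ unchanged. Replace it by a Fejér mean of high degree, chosen so that the quantities of Step 2 change by less than $\iota/3$ for all $\alpha$. The new $H_{r,l}$ is a trigonometric polynomial of modulus less than $B$, with real coefficients that are continuous in $\alpha$.

The Fejér–Riesz theorem states that a positive trigonometric polynomial is the squared modulus of a polynomial in $e^{i\sigma\nu}$ of no greater degree, with no zeros in the closed unit disc. Apply it to $B^2-|H_{r,l}|^2$, and let $H^\sharp_{r,l}$ be the factor with positive constant term. It is the outer function with the prescribed modulus, so it depends continuously on $\alpha$. Its coefficients are real because that modulus is even.

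By (7), the rotation of the resulting round is exactly $\rho$. ∎

We can now give each value of the drive its own forcing. Let $\mathbb S^n$ be the unit sphere in $\mathbb R^{n+1}$.

**Proposition 5.** *Let $U:\mathbb S^n\times K\times[0,1]\to\mathbb C$ be continuous, and let $\Phi_{x,\eta}$ be the time-one map of*

$$
\frac{dy}{d\tau}=\operatorname{Re}\big(U(x,\eta,\tau)\,e^{iy}\big). \tag{9}
$$

*Fix a compact set $\mathcal C\subset\mathcal B$ and $\varepsilon,\delta>0$. There exist a continuous function $\rho$ on $K$, a time $T_0$, and a continuous family of smooth ripples $\tilde I_x$ supported in $(-T_0,0)$, with $|\tilde I_x|\le\delta$. There are also sets $E_x\subset K$, with $\mathbb P(\eta\in E_x)<\varepsilon$, for which the following holds.*

*Let $T\ge T_0$. Suppose that a neuron with $\eta\notin E_x$ starts in $\mathcal C$ at time $-T$, with phase $\phi_0$, and receives $I_0+\tilde I_x$. Then at time 0 it lies within $\varepsilon$ of*

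$$
\Gamma_\eta\big(\Phi_{x,\eta}(\phi_0+\omega T+\rho)\big).
$$

*Proof.* Take $\bar U>\max|U|$, and let $\rho$ be given by Lemma 4, with $\iota$ to be chosen. Apply that lemma with $\alpha=(x,\tau)$ to the function $Ue^{i(1-\tau)\rho}$. Play $N$ independent rounds at amplitude $h=N^{-1/2}$, using $\tau=j/N$ in round $j=0,\dots,N-1$.

Let $y_j$ be the phase, lifted to $\mathbb R$, after $j$ rounds. Put $z_j=y_j+(1-j/N)\rho$, so that $z_0=y_0+\rho$ and $z_N=y_N$. For large $N$,

$$
z_{j+1}-z_j=\frac1N\operatorname{Re}\big(U(x,\eta,j/N)e^{iz_j}\big)+\Delta_j+r_j .
$$

Here $|r_j|\le2\iota/N$, and the $\Delta_j$ are martingale differences with mean square at most $2\iota/N$. Doob's inequality and the discrete Gronwall inequality give

$$
\langle|z_N-\Phi_{x,\eta}(z_0)|\rangle\le e^{\bar U}\big(2\sqrt{2\iota}+2\iota+o(1)\big)
$$

as $N\to\infty$, uniformly in $x$, $\eta$ and $z_0$.

Both $z_0\mapsto z_N$ and $\Phi_{x,\eta}$ are increasing lifts of circle maps, and the second has Lipschitz constant at most $e^{\bar U}$. Consider

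$$
\mathcal E(x,\eta,\boldsymbol\xi)=\sup_{z_0}|z_N-\Phi_{x,\eta}(z_0)|,
$$

where $\boldsymbol\xi$ lists the angles of all the trains. By monotonicity, $\mathcal E$ is at most the sum of the errors at $N_0$ equally spaced initial points, plus $2\pi e^{\bar U}/N_0$. Choosing $N_0$, then $\iota$, then $N$, we can make $\langle\mathcal E\rangle$ as small as we wish, uniformly in $(x,\eta)$. We also take $N$ large enough that every scaled pulse is bounded by $\delta$.

It remains to remove the randomness. Number the trains $i=N_1,N_1-1,\dots,1$ in the order in which they act. Play a pulse of train $i$ that has lag $n'$ at time $-n'L^i$. For large $L$, the pulses occur in the correct order. The gaps between them, and the gap before time 0, tend to infinity with $L$. This defines $\tilde I_x$.

Let $y$ denote the phase that the neuron would have at time 0 if no further pulses arrived. Then $y_0=\phi_0+\omega T$, and train $i$ acts with the angle $\xi_i=\omega(\eta)L^i$.

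For any non-zero integer vector $(m_i)$, we have $|\sum_i m_iL^i|\to\infty$. The frequency $\omega(\eta)$ has a density on $\omega(K)$. By the Riemann–Lebesgue lemma, the joint law of $(\eta,\boldsymbol\xi)$, restricted to $\eta\in K$, therefore converges weakly to one in which $\boldsymbol\xi$ is uniform and independent of $\eta$.

The function $\mathcal E$ is continuous on a compact space, so its integrals converge uniformly in $x$. By Markov's inequality, for large $L$ it is as small as we wish outside a set $E_x$ of probability less than $\varepsilon$.

Finally, a real neuron is not exactly on its cycle when a pulse arrives. However, the number of pulses is now fixed, and each acts continuously on the state. During each gap the neuron relaxes to its cycle, uniformly, while its asymptotic phase rotates rigidly. As $L\to\infty$, with $-T_0$ sufficiently far before the first pulse, its state at time 0 therefore differs from $\Gamma_\eta(y_N)$ by $o(1)$, uniformly. Uniform continuity of $\Gamma$ completes the proof. ∎

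## VI. Storing and reading a phase pattern

We now store a point $x\in\mathbb S^n$ in the phases, in such a way that a second input can distinguish it from $-x$.

**Proposition 6.** *Suppose that the neurons adapt and that $K$ is regular for $I_0$. Fix $n$, Borel functions $\theta^\pm$, and $\varepsilon,\delta>0$. There are continuous families of smooth inputs $I_x$ on $[0,T_1]$ and $I'_x$ on $[T_1,T]$, indexed by $x\in\mathbb S^n$. They lie within $\delta$ of $I_0$ and equal $I_0$ near the endpoints.*

*For every $x$, under $I_{\pm x}$ followed by $I'_x$, every neuron starting in $\mathcal B$ ends within $\varepsilon$ of its cycle and satisfies (3), apart from a set of probability less than $\varepsilon$.*

*Proof.* We prove the statement with $7\varepsilon$ in place of $\varepsilon$. After discarding probability less than $\varepsilon$, we may assume that $K$ is compact.

The $\theta$-coordinate of $\Gamma_\eta$ maps $\mathbb T$ onto $\mathbb T$ and is uniformly continuous in $(\eta,\phi)$. So there are Borel functions $y^+(\eta)$ and $y^-(\eta)$, with disjoint finite ranges, such that the $\theta$-coordinate of $\Gamma_\eta(y^\pm(\eta))$ is within $\varepsilon$ of $\theta^\pm(\eta)$. By Lusin's theorem, they are continuous on a compact set $K'$ with $\mathbb P(\eta\in K\setminus K')<\varepsilon$.

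Let $\Lambda_x(\eta)=\sum_{i=0}^nx_i\eta^i$. Each of these polynomials has finitely many zeros. By compactness of the sphere, there is $\lambda>0$ such that

$$
\mathbb P\big(\eta\in K,\ |\Lambda_x(\eta)|<\lambda\big)<\varepsilon\quad\text{for all }x.
$$

Let $\vartheta_x(\eta)$ be a continuous function of $\Lambda_x(\eta)$ that equals $0$ when $\Lambda_x\ge\lambda$ and $\pi$ when $\Lambda_x\le-\lambda$. Where $|\Lambda_x|\ge\lambda$, the pair $(\vartheta_x,\vartheta_{-x})$ is either $(0,\pi)$ or $(\pi,0)$.

*Reading.* We design the second input first. The flows of (9) with constant $U$ generate the group of orientation-preserving Möbius maps of the circle. This group is transitive on ordered pairs of distinct points. Concatenating such flows and reparametrising time, we can send $(0,\pi)$ to any such pair with a continuous control $U(\tau)$.

Only finitely many pairs are needed. We can therefore choose $U(x,\eta,\tau)$, continuous on the closed set where $\eta\in K'$ and $|\Lambda_x|\ge\lambda$, so that on this set

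$$
\Phi_{x,\eta}(\vartheta_{\pm x}(\eta))=y^\pm(\eta). \tag{10}
$$

Extend $U$ by Tietze's theorem. Apply Proposition 5, with $\mathcal C$ a compact neighbourhood of the cycles in $\mathcal B$. This gives, after a shift in time, inputs $I'_x$ of some duration $T_2$, and a function $\Psi=\omega T_2+\rho$ that does not depend on $x$.

By uniform continuity and (10), there is $\varepsilon_1\in(0,\varepsilon)$ with the following property. Suppose that $\eta\in K'\setminus E_x$ and $|\Lambda_x(\eta)|\ge\lambda$. A neuron that begins the reading stage within $2\varepsilon_1$ of $\Gamma_\eta(\vartheta_{\pm x}-\Psi)$ then ends it within $2\varepsilon$ of $\Gamma_\eta(y^\pm)$.

*Storing.* Now consider

$$
\frac{dy}{d\tau}=\Omega\sin(\vartheta_x-\Psi-y),
$$

which has the form (9). Its unstable point is $\vartheta_x-\Psi+\pi$. Choose $\Omega$ so large that every $y$ at distance at least $\varepsilon$ from this point is taken to a phase whose image under $\Gamma_\eta$ is within $\varepsilon_1$ of $\Gamma_\eta(\vartheta_x-\Psi)$.

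Apply Proposition 5 with accuracy $\varepsilon_1$, and with a compact set that carries all but $\varepsilon$ of the probability of $\mathcal B$. This gives inputs $I_x$ of any sufficiently long duration $T_1$, and a function $\rho_1$.

By the Riemann–Lebesgue lemma, the angle $\phi_0+\omega T_1+\rho_1+\Psi$ becomes uniformly distributed as $T_1\to\infty$. Fix $T_1$ so large that the probability of its being within $\varepsilon$ of $0$ or $\pi$ is less than $\varepsilon$.

Apart from the discarded sets, $I_{\pm x}$ leaves each neuron within $2\varepsilon_1$ of $\Gamma_\eta(\vartheta_{\pm x}-\Psi)$. The reading stage then gives the conclusion with error at most $3\varepsilon$. We have discarded seven sets, each of probability less than $\varepsilon$. ∎

*Proof of the Theorem.* (a) Let the model have $n$ variables, and take the families of Proposition 6. The state $\mathbf X(T_1)$ produced by $I_x$ is a continuous function from $\mathbb S^n$ to $\mathbb R^n$. The Borsuk–Ulam theorem states that such a function takes the same value at some pair $\pm x$.

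Let $I^\pm$ be $I_{\pm x}$ followed by $I'_x$. The two model states agree at time $T_1$, and the inputs agree afterwards. Hence the model states agree at time $T$.

(b) Choose a compact interval $K$ and a compact set of initial states that together carry probability greater than $1-\varepsilon/2$. Choose $I_0$ by Lemma 2(i), and apply (a) with $\varepsilon/2$. ∎

## VII. Consequences for synchrony and firing rate

The *worst-case error* of a prediction is the supremum of its absolute error over all smooth inputs and all times.

**Corollary 7.** *If the neurons adapt and $\eta$ has a density, every finite-dimensional model has worst-case error at least $1$ for $Z$, and at least $1/2$ for the synchrony $|Z|$.*

*Proof.* Apply part (b) of the Theorem with $\theta^+=0$ and $\theta^-=\pi$. The model makes the same prediction in both runs, while $Z(T)=\pm1+O(\varepsilon)$.

For the synchrony, keep $\theta^+=0$, and let $\theta^-$ be $0$ below the median of $\eta$ and $\pi$ above it. Then $|Z(T)|$ is $1-O(\varepsilon)$ in one run and $O(\varepsilon)$ in the other. Let $\varepsilon\to0$. ∎

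The constant predictions $0$ and $1/2$ attain these bounds. In contrast, suppose that $b=d=0$ and $u(0)=0$, and that $\eta$ and $v(0)$ are independent and Lorentzian. Then two variables give zero error [2, 3]. For such populations, the best possible worst-case error in $Z$ jumps from 0 to 1 as soon as adaptation is switched on.

The firing rate fares no better. Fix $I_0$ as in the proof of part (b), and fix a sufficiently short window length $T_w$. Near a spike, and near the cycles, $1\le\dot\theta\le3$. Apply part (a) with $\theta^+=\pi-T_w/2$, $\theta^-=0$ and a small tolerance, and continue both inputs by $I_0$. The fraction of neurons that fire in $[T,T+T_w]$ is then above $1-\varepsilon$ in one run and below $\varepsilon$ in the other, although the model states coincide.

For weak inputs at a given operating point, we can identify the limiting error exactly.

**Corollary 8.** *Suppose that the neurons adapt and that $\eta$ has a density. Suppose that under a constant input $I_0$ a fraction $p_*$ of them start in the basin of a regular interval, and almost all others converge to asymptotically stable rest states. Let $\mathrm{err}(\delta)$ be the infimum, over all finite-dimensional models, of the worst-case error in $Z$ for inputs with $|I-I_0|\le\delta$. Then*

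$$
\mathrm{err}(\delta)\ge p_*\quad\text{for every }\delta>0,\qquad \lim_{\delta\to0}\mathrm{err}(\delta)=p_*.
$$

*Proof.* An asymptotically stable equilibrium is stable under small persistent perturbations. So the trajectory of each resting neuron converges to its unforced trajectory as $\delta\to0$, uniformly in time and in the input. By dominated convergence, the same holds for the contribution of these neurons to $Z$.

Predicting that unforced contribution gives an error of at most $p_*+o(1)$. Conversely, apply part (a) with $\theta^+=0$ and $\theta^-=\pi$, letting the amplitude and the tolerance tend to zero. This gives $|Z^+(T)-Z^-(T)|\to2p_*$. ∎

As an example, take the QIF neuron with spike-frequency adaptation, $b=0<d$, and let $I_0=0$. Suppose that $(\eta,\theta(0),w(0))$ has a joint density. Lemma 2(ii) covers $\eta>0$. A neuron with $\eta<0$ eventually has $u\ge\eta/2$, after which it spikes at most once. It then converges to the stable rest state, unless it lies on the stable manifold of the saddle, which is a null set. Hence $p_*=\mathbb P(\eta>0)$, however small $d$ may be.

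The obstruction also appears in large finite populations. Fix $n$ and $\varepsilon$, and sample uncoupled neurons independently from $\mathbb P$. In Proposition 6, each neuron's $e^{i\theta(T)}$ is a bounded continuous function of $x$, so the uniform law of large numbers applies. Almost surely, for every sufficiently large sample, every $n$-variable model has worst-case error at least $1-\varepsilon$ for the sample's order parameter.

Finally, we close the synaptic loop as in [8]. Replace $I$ in (1) by

$$
I_{ext}-G_{ext}v+s\,(v_{syn}-v),\qquad \tau_s\,ds=-s\,dt+\kappa\,d\mathcal N,
$$

where $\mathcal N(t)$ is the mean spike count. We allow bounded measurable external inputs $I_{ext}$ and $G_{ext}$ of either sign. We require the model state to be $L^1$-continuous on bounded sets of these inputs. Call the model *exact* if the network equations are well posed and the model returns $s(t)$ and $Z(t)$ for every input.

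**Corollary 9.** *Suppose that the neurons adapt, that $\eta$ has a density, and that $\mathbb E(|\eta|+|w(0)|)^{1/2}<\infty$. Then no finite-dimensional model of the coupled network is exact, for any $\kappa$.*

*Proof.* Suppose that an $n$-variable model is exact. Take the families of Proposition 6 for $\theta^+=0$ and $\theta^-=\pi$, with the bias of part (b) and a small $\varepsilon$.

Let $s_x$ be the synaptic trace generated by the population under the total input $I_x$. By Lemma 1 and dominated convergence, it is uniformly bounded and depends continuously on $x$ in $L^1$. The external inputs $I_{ext}=I_x-v_{syn}s_x$ and $G_{ext}=-s_x$ produce exactly this total input.

The Borsuk–Ulam theorem again gives a pair $\pm x$ with the same model state at time $T_1$. Continue both runs with the external inputs that produce the total input $I'_x$ in the $+x$ run. By exactness, $s$ is then the same in both runs, so both populations receive $I'_x$. They end with $Z$ close to $1$ and $-1$, while the model returns a single value. This is a contradiction. ∎

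The moment condition permits Lorentzian drives.

## VIII. Discussion

We have shown that the two kinds of adaptation compared by Byrne [8] differ in a fundamental way. Population-level adaptation acts as a common input and preserves the single harmonic of the QIF neuron. Single neuron-level adaptation leaves a singularity of strength $\gamma$ in the phase response curve. The resulting harmonics allow a noise-free population to store arbitrarily many numbers in the dependence of phase on drive, and later to turn them into synchrony. No finite list of macroscopic variables can keep track of this memory.

The construction is also a result about control. A population spread over any regular interval, however wide, can be brought arbitrarily close to complete synchrony at one instant by an arbitrarily weak input. Mean-field equations at an asymptotically stable fixed point predict only a small response to such an input.

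Our results do not contradict the agreement found in simulations [6–8]. The inputs are highly structured and extremely long, and their duration depends on the number of variables to be defeated. We have not treated finite thresholds. For recurrently coupled networks we have excluded exact models, but we have not proved a dimension-free error bound.

Any guarantee of accuracy for an Izhikevich neural mass model must therefore restrict the inputs or the time horizon, or use an ingredient absent here. Independent noise is the natural candidate, since it damps echoes [12]. It would be valuable to know how the number of variables required for a given accuracy grows as the noise is removed.
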